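# Placing Regenerators on Lightpaths That Share an Edge: Logarithmic Additive Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—We are given $p$ traffic patterns in an optical network, and every lightpath must be regenerated after at most $d$ hops. The goal is to install the fewest regenerators with which any one pattern can be served. For path networks, Mertzios, Sau, Shalom and Zaks solved this problem when all lightpaths share the first edge, and asked what happens when the shared edge is internal. We prove that this case, with parallel lightpaths allowed, is NP-hard for all fixed $d\ge3$ and $p\ge2$. Our main result is that, for fixed $d\ge20$ and $p\ge2$, polynomial-time algorithms must waste $\Omega(\log N)$ regenerators in the worst case unless P = NP, where $N$ is the size of the largest pattern. We match this bound with an algorithm for the same instances whose additive error is $\mathcal O(d^6\log 2N)$, independently of $p$ and of the length of the path.**

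***Index Terms*—Optical networks, regenerators, edge instances, additive approximation, hardness of approximation.**

## I. Introduction

### A. Background

An optical signal degrades as it travels and has to be regenerated every few hops. A regenerator serves one lightpath at a time, but it can be reused when the traffic changes. Mertzios, Sau, Shalom and Zaks [1] therefore asked for the fewest regenerators with which a network can carry any one of $p$ given traffic patterns. For general networks and fixed $d,p\ge2$, they excluded a PTAS unless P = NP and gave a constant-factor approximation. The related problem of minimizing the number of regenerator sites is studied in [2] and, online, in [3].

For a path network and fixed $d,p$, two cases are solved exactly in [1]: all lightpaths contain the first edge, or the load is logarithmic in the input size. The same article withdraws an NP-hardness claim for paths made in its conference version, and reports an unpublished polynomial algorithm of Voloshin for $d=2$.

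One question left open in [1] concerns *edge instances*, in which all lightpaths share an arbitrary edge of the path. These are close to the solved case. Regenerating every lightpath at an end of the shared edge leaves two first-edge instances and wastes at most $N$ regenerators, where $N$ is the size of the largest pattern. We know of no published hardness result, or better additive guarantee, for edge instances.

### B. Definitions

The vertices of the path are consecutive integers, and a *lightpath* is an interval $\ell=[s,e]$. As in [3], distinct lightpaths may be *parallel*, that is, have the same endpoints. We write $\mathrm{reg}(v,\ell)=1$ if $\ell$ is regenerated at its internal vertex $v$, and $\mathrm{reg}(v,\ell)=0$ otherwise.

> **$(d,p)$-Total Regenerators ($(d,p)$-TR) on edge instances**
>
> **Input:** A path and families $L_1,\dots,L_p$ of lightpaths, all containing the edge $\{0,1\}$.
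>
> **Output:** An assignment reg that regenerates each lightpath at least once in every $d$ consecutive internal vertices.
>
> **Objective:** Minimize $\sum_v\max_i y_i(v)$, where $y_i(v)=\sum_{\ell\in L_i}\mathrm{reg}(v,\ell)$.

The optimum is denoted by OPT, and the *load* is $N=\max_i|L_i|$.

### C. Our contribution

In Section III we show that edge instances are NP-hard for all fixed $d\ge3$ and $p\ge2$ (Theorem 1), which answers the question of [1]. For $d\ge20$ we then prove that an additive error of $\Omega(\log N)$ is unavoidable in polynomial time unless P = NP (Theorem 2). In Section IV we achieve additive error $\mathcal O(d^6\log 2N)$ for all $d\ge2$ and all $p$ (Theorem 3).

Thus, for fixed $d\ge20$ and $p\ge2$, the best polynomial-time additive guarantee on edge instances is $\Theta(\log N)$ unless P = NP. A logarithmic additive guarantee is familiar from bin packing [4]. Here it comes with a matching lower bound. Section II introduces the counting identity behind both reductions, and Section V lists the remaining questions.

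## II. Preliminaries

All congruences are modulo $d$, and $y(J)$ means $\sum_{v\in J}y(v)$. The *mirror image* of an object is its image under $v\mapsto1-v$.

**Stops and moves.** The *stops* of $[s,e]$ are its endpoints and its regenerators. Consecutive stops are joined by *hops*, which have length at most $d$. The *window* of index $u\in\mathbb Z$ is $W_u=\{u,\dots,u+d-1\}$. A hop of length $d-j$ from $v$ makes $j$ *moves*, at the indices $v,v-1,\dots,v-j+1$ in this order. These are exactly the windows containing both ends of the hop. The following facts are immediate.

- **(M1)** The $k$-th move has index $\equiv s-k+1$, and the number of moves is $\equiv s-e$.
- **(M2)** The first move has index at least $s$, and all moves have index less than $e$. After a move at $u$, the next move has index at least $u-1$, and all later moves have index greater than $u-d$.

**Counting regenerators.** Call $(s,e-d]$ the *index interval* of $[s,e]$. Let $D_i(u)$ count the lightpaths of $L_i$ whose index interval contains $u$, and let $\mu_i(u)$ count the moves of $L_i$ at $u$. If all lightpaths have length at least $d$, as they do in our reductions, then

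$$y_i(W_u)=D_i(u)+\mu_i(u).\tag{1}$$

Indeed, if $W_u$ meets $[s,e]$, then the number of stops in $W_u$ is one more than the number of moves at $u$. None of these stops is an endpoint if $s<u\le e-d$, and exactly one is otherwise.

## III. Hardness Results for Edge Instances

### A. Two-lane systems

Both reductions start from the same problem. A *two-lane system* has integer unknowns $U_0,\dots,U_{k_U}$ and $V_0,\dots,V_{k_V}$, where $k_U,k_V$ are even. It requires every unknown of even index to be $0$, and

$$U_{\alpha(q)}+V_{\beta(q)}\ \ge\ U_{\alpha'(q)}+V_{\beta'(q)}+c(q),\qquad q=1,\dots,Q,\tag{2}$$

where $c(q)\in\{-1,0,1\}$. All five sequences are taken to be $0$ at $q=0$, and two further conditions hold.

1. The sequences $\alpha,\alpha',\beta,\beta'$ are nondecreasing, with $\alpha(Q)=\alpha'(Q)=k_U$ and $\beta(Q)=\beta'(Q)=k_V$.
2. There are *closing indices* $0=q_0<q_1<\cdots$, the last one being $Q$, such that $c(q_r)=0$, $\alpha'(q_r)=\alpha(q_{r-1})$ and $\beta'(q_r)=\beta(q_{r-1})$ for $r\ge1$.

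The next proof routes values through two queues, an idea used for graph layouts by Dujmović and Wood [5].

**Lemma 1:** From a 3-CNF formula one can compute in polynomial time a two-lane system that has a 0/1 solution if the formula is satisfiable, and no integer solution otherwise.

*Proof:* We may assume that each Boolean variable occurs with both signs. We write inequalities in rounds. Their left sides introduce new unknowns, and their right sides use those of the preceding round. The letters $u$ and $v$ indicate the lane.

The first round contains $u+v\ge1$ for each clause. The second contains $u_1\ge u$ and $u_2+v_3\ge v$ for each clause, where $u_1,u_2,v_3$ represent its three literal occurrences.

We next radix-sort the occurrences. The key is the number of the Boolean variable, preceded by a sign bit that is $0$ for positive occurrences. There is one round per bit, starting with the least significant. It scans the current $U$-lane and then the current $V$-lane. For each unknown $z$ scanned, it introduces a copy by $u\ge z$ if the bit is $0$, and by $v\ge z$ otherwise. At the end the $U$-lane holds the positive occurrences and the $V$-lane the negative ones, each sorted by variable.

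The next round contains, for each variable $x$, the inequalities $u_x\ge z$ for its positive occurrences $z$, followed by $v_x\ge z$ for its negative ones. The last round contains $0\ge u_x+v_x-1$ for each $x$. We close every round with $0\ge0$.

In each of the four positions of (2), the unknowns appear in order of introduction, and repeated appearances are consecutive. Give the $k$-th unknown of a lane the index $2k-1$. Give an absent term the index $2k$, where $k$ unknowns have so far appeared in that position. Conditions 1 and 2 follow.

A satisfying assignment gives a 0/1 solution: select one true literal per clause, and let $u_x,v_x$ be the values of $x,\neg x$. Conversely, in an integer solution every clause has an occurrence of value at least $1$, and hence so has the corresponding $u_x$ or $v_x$. Since $u_x+v_x\le1$, setting $x$ true exactly when $u_x\ge1$ satisfies the formula. ■

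### B. NP-hardness

We pass through an auxiliary problem, Slot Scheduling. Machine $m\in\{1,2,3\}$ has $\mathrm{cap}(m,t)$ slots at the integer time $t$, with $\mathrm{cap}(m,0)=0$. Each job has a time interval $[-a,a']$ containing $0$ and a *route* among $1,2,3,12,23$. It has one operation on each machine of its route. Numbers are given in unary, and each machine has exactly as many slots as operations. A *schedule* gives every operation its own slot within the interval of its job, with times nondecreasing along each route.

**Lemma 2:** It is NP-hard to decide whether a schedule exists.

*Proof:* Take a system from Lemma 1. Create groups $X_1,\dots,X_{k_U}$ with route $12$, groups $Z_1,\dots,Z_{k_V}$ with route $23$, and groups $B_1,\dots,B_Q$ with route $2$. Each group has four jobs. Let $n$ be the number of groups.

The *left order* lists, for $q=1,\dots,Q$, the groups not yet listed among $X_1,\dots,X_{\alpha'(q)},Z_1,\dots,Z_{\beta(q)}$, and then $B_q$. The *right order* is defined likewise from $\alpha$ and $\beta'$. A group with positions $a$ and $a'$ in these orders gets the interval $[-a,a']$.

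For each side define $\theta(m,t)$, for $0\le t\le n$, as follows.

- $\theta(1,t)=0$ if the first $t$ groups include an even number of $X$-groups.
- $\theta(3,t)=0$ if they include an even number of $Z$-groups.
- $\theta(2,0)=0$. If the $t$-th group is $B_q$, then $\theta(2,t)$ is $0$ on the left and $-c(q)$ on the right.
- All other values are $2$.

For each $m$ and $1\le t\le n$, add four *fillers* with route $m$ and interval $[-t,0]$, and set

$$\mathrm{cap}(m,-t)=4+2\chi(m,t)+\theta(m,t)-\theta(m,t-1)>0.$$

Here $\chi(m,t)$ indicates whether the $t$-th group uses $m$. Do the same on the right, with $[0,t]$ and time $t$. Since $\theta(m,0)=\theta(m,n)=0$, each machine has as many slots as operations.

Given a schedule and a side, let $E(m,t)$ be the number of operations on $m$ that the first $t$ groups perform on this side, minus $2\sum_{t'\le t}\chi(m,t')$. These operations and $4t$ fillers run within distance $t$ of time $0$, so $E(m,t)\le\theta(m,t)$.

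Let $x(k)+2k$ and $x'(k)+2k$ count the first and the second operations of $X_1,\dots,X_k$ at negative times. Define $z,z'$ for the $Z$-groups and $b$ for the $B$-groups in the same way. Applied on both sides, the bounds for machines 1 and 3 give $x(k)=0$ and $z'(k)=0$ for even $k$. Machine 2 gives

$$x'(\alpha'(q))+z(\beta(q))+b(q)\le0,\qquad x'(\alpha(q))+z(\beta'(q))+b(q)\ge c(q).$$

Hence $U=x'$ and $V=-z$ satisfy (2). Summing (2) over the closing indices gives $x'(k_U)\ge z(k_V)$. By the order of the operations, $x-x'$ and $z-z'$ are nondecreasing and start at $0$, so $x'(k_U)\le0\le z(k_V)$. Equality must hold, which forces $x=x'$ and $z=z'$ everywhere. Thus $U$ and $V$ vanish at even indices and solve the system.

Conversely, take a 0/1 solution and put $x=U$, $z=-V$ and $b(q)=V_{\beta(q)}-U_{\alpha'(q)}$. Run $2+x(k)-x(k-1)$ jobs of $X_k$ entirely at the left end of their interval, and the others at the right end. Treat the other groups likewise. Then $|E|\le2$, and by (2) the slack $\sigma=\theta-E$ lies in $[0,4]$ and vanishes at $t=0$ and $t=n$. On each side, run $\sigma(m,t-1)$ of the four fillers of $(m,t)$ at distance $t-1$ from time $0$, and the rest at distance $t$. This fills all slots exactly. ■

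**Theorem 1:** For all fixed $d\ge3$ and $p\ge2$, $(d,p)$-TR is NP-hard on edge instances.

*Proof:* Repeating a pattern does not change OPT, so let $p=2$. Given an instance of Slot Scheduling, put

$$g(m,t)=3dt+(m-1)(d-1)\equiv1-m.$$

Locate the slots of machine $m$ and time $t$ at the index $g(m,t)$, and let $\kappa(u)$ be the number of slots at $u$. A job with interval $[-a,a']$, first machine $m$ and last machine $m'$ becomes the lightpath $[g(m,-a)-2d,\ g(m'+1,a')+d]$ of $L_1$.

For each slot, at index $u$ say, add one more lightpath to $L_1$. If $u<0$, its index interval is $(u,f]$, with $f\equiv u$ and $0\le f<d$. If $u>0$, it is $(f,u-1]$, with $f\equiv u-1$ and $-d\le f<0$. Adding the index $u$ to this interval gives an *enlarged* interval.

The function $D_1+\kappa$ is the sum of the indicators of the enlarged intervals and of the index intervals of the jobs. All these have the form $(s,f]$ with $s<0\le f$. A slot on machine $m$ gives $(s,f)\equiv(-m,1-m)$, and a job gives $(s,f)\equiv(1-m,-m')$. Each machine has as many slots as operations, so each residue occurs equally often among left ends and right ends. We can therefore pair the ends anew, without changing the sum of the indicators, so that all lengths are multiples of $d$. Let $L_2$ consist of the lightpaths with these index intervals. We obtain an edge instance with $D_2=D_1+\kappa$.

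Let $F$ be the number of regenerators used by $L_2$ when all its hops have length $d$. Every other placement for $L_2$ uses more. We claim that $\mathrm{OPT}\le F$ if and only if a schedule exists.

Given a schedule, let an operation at $(m,t)$ correspond to a hop from $g(m,t)$ to $g(m+1,t)$, and give all other hops length $d$. Then $\mu_1=\kappa$ and $\mu_2=0$. By (1), $y_1$ and $y_2$ have equal sums on all windows. Hence $y_1=y_2$, and the cost is $F$.

Conversely, a solution of cost at most $F$ has $\mu_2=0$ and $y_1\le y_2$, so $\mu_1\le\kappa$. By (M1), a job with $k\le2<d$ operations makes at least $k$ moves. Since $\sum_u\kappa(u)$ is the number of operations, it makes exactly $k$. The three machines have distinct residues, so by (M1) these moves occupy slots of the machines on its route. By (M2), their times are nondecreasing and lie in $[-a,a']$. This is a schedule. ■

### C. A logarithmic gap

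**Theorem 2:** For all fixed $d\ge20$ and $p\ge2$ there is $\varepsilon>0$ such that, unless P = NP, no polynomial-time algorithm finds a solution of cost at most $\mathrm{OPT}+\varepsilon\ln N$ for every edge instance.

We nest $S$ copies of a two-lane system around the shared edge. The lightpaths of an outer copy cross all inner copies, so a few extra regenerators might repair every copy at once. To prevent this, we reward lightpaths for changing their residues in lockstep between the copies. A lightpath that interferes with many copies then pays for each of them. Balancing these moves multiplies the load by a constant per copy, which explains the logarithm.

Again let $p=2$. Fix a system from Lemma 1 and put $S=\lceil\log_2Q\rceil$.

**Zones.** A *zone* is an interval of window indices. To the left of $0$ we lay out, from left to right, $S$ repetitions of the following: one *work zone*, $d$ *steps* of $L_1$, and $d$ steps of $L_2$. A step has $d$ indices. A work zone has $4dQ$ indices, the first being $\equiv-1$. Consecutive zones are between $4d$ and $5d$ apart, as are the last zone and $0$. The right half is the mirror image. A work zone and its mirror image form a *scale*.

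Choose $C\subseteq\mathbb Z$ with $C+d=C$ and $0,5\in C$, such that consecutive elements differ by $5$, $6$ or $7$. This is possible because $d-5\ge15$. Number the steps of $L_i$ from $1$ to $2dS$, from left to right. An index $u$ in step $r$ is *cheap* for $L_i$ if $4-u-r\in C$. Mirroring preserves this description, with $C$ replaced by $5-C$, which has the same properties. We therefore describe only the left half when the right half is symmetric.

**Levels and prices.** Let $\ell=[s,e]\in L_i$. Let $r_0+1,\dots,r_0+R$ be the steps of $L_i$ that $\ell$ *meets*, that is, those with a window intersecting $\ell$. Suppose that $\ell$ makes $m$ moves, of which $m_c$ are cheap for $L_i$. The others are *ordinary*. The *price* of $\ell$ is

$$\Pi(\ell)=m-2m_c+R.$$

Define the *level* of a pair $(k,r)$ as $3-s+k-r$, up to a multiple of $d$ fixed for $\ell$. Associate $(0,r_0)$ with the start of $\ell$ and $(m+1,r_0+R+1)$ with its end. Associate $(k,r)$ with its $k$-th move if that move is cheap and lies in step $r$. By (M1), cheap moves have levels in $C$, and the end level is $\equiv3-e-r_0-R$ in every placement.

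The cheap moves cut $\ell$ into $m_c+1$ *segments*. A segment from $(k,r)$ to $(k',r')$ has $a=k'-k-1$ ordinary moves and *misses* $b=r'-r-1$ steps. It changes the level by $a-b$, and we give it the price $a+b$. These prices sum to $\Pi(\ell)$.

We have $b\ge0$ in the first and last segments, and $b\ge-1$ in all segments by (M2). If $b=-1$, the change $a+1$ is a positive difference of elements of $C$, so $a\ge4$. This gives the following facts.

- **(P1)** The price of a segment is at least $\frac35\max\{a,|a-b|\}$. It is at least $|a-b|$ if $b\ge0$.
- **(P2)** Consecutive segments with $A$ ordinary moves and total level change $\Delta$ have total price $2A-\Delta$.

A lightpath *coasts* through a step if it hops $d-1$ from its first stop in the step when that stop is cheap, and otherwise uses hops of length $d$. Coasting preserves a level in $C$ and lowers any other level by one. Passing a step without moving always lowers the level by one.

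**Three kinds of lightpaths.** Each lightpath has a *target price* $\Pi^*\le7$. Lightpaths of the first two kinds are called *jobs*, and have a *type* $j\in\{1,2,3\}$.

1. A *two-sided job* starts in a left work zone at a vertex $\equiv j-2$. It ends at the mirror image of a vertex of that zone with the same residue. Its start level is $5-j$, its end level is $\equiv j$, and $\Pi^*=5$.
2. A *left filler* starts in the same way and ends at $d-2$. Its start level is $5-j$, its end level is $\equiv5$, and $\Pi^*=j$.
3. A *left pad* is determined by its start $s$ through a prescribed placement. It coasts through all steps of its pattern lying entirely to the right of $s$, otherwise uses hops of length $d$, and ends at its first positive stop. Its level drops by some $\delta\le7$ in total, and $\Pi^*=\delta$.

Right fillers and right pads are defined symmetrically. A job of type $j$ *goes left* if its ordinary moves are exactly its first $j$ moves, and these are followed by a cheap move in the first step that it meets. *Going right* is symmetric.

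**Lemma 3:** Every placement has $\Pi(\ell)\ge\Pi^*(\ell)$. In case of equality, a pad has no ordinary moves, a left (right) filler goes left (right), and a two-sided job goes left or right. If $\Pi(\ell)=\Pi^*(\ell)+\rho$ with $\rho\ge1$, then $\ell$ has at most $14\rho$ ordinary moves.

*Proof:* A left pad has $\Delta=-\delta+kd$ for some integer $k$. If $k\le0$, then (P2) gives $\Pi\ge\delta+2A$. If $k\ge1$, then (P1) gives $\Pi\ge\frac35(d-7)>7$.

A left filler has $\Delta\equiv j$, and $\Delta\ne j$ gives $\Pi\ge\frac35(d-3)>j$. A segment with $b=-1$ has price at least $3$. The first segment then adds at least $1$, because $5-j\notin C$, so again $\Pi>j$. In the remaining case $\Pi=j+2\sum b\ge j$. Equality means that no step is missed and that there are $j$ ordinary moves. The first segment needs all of them to reach $C$.

Consider a two-sided job with $\Pi\le5$. It has a cheap move, since $R\ge2d$. Let $z$ and $z'$ be the levels of its first and last cheap moves. Applying (P1) to the two end segments gives $z\in\{0,5\}$, and $z'\equiv0$ or $z'\equiv5$.

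- If $z=5$ and $z'\equiv0$, the end segments cost at least $2j\ge2$. The others descend by at least $5$ or ascend by at least $15$, and cost at least $5$.
- If $z=0$ and $z'\equiv5$, the end segments cost at least $2(5-j)\ge4$, and the others at least $3$.

Both cases contradict $\Pi\le5$. So $z\equiv z'$, and the end segments cost at least $j+(5-j)=5$. Thus $\Pi=5$, and all other segments have $a=b=0$. One end segment has $(a,b)=(j,0)$ and the other has $a=0$. Hence the job goes left or right.

Finally, (P1) gives $A\le\frac53(7+\rho)\le14\rho$. ■

**The jobs of a scale.** Divide the left work zone into *blocks* $[o_q-1,\ o_q+4d-2]$, for $q=1,\dots,Q$ from left to right, where $o_q\equiv0$. A job of type $j$ in block $q$ starts at $o_q+j-2$. The right blocks are the mirror images, and bars denote quantities of the right side. Put

$$(\lambda_1,\lambda_2,\lambda_3)(q)=(\alpha'(q),q,\beta(q)),\qquad(\bar\lambda_1,\bar\lambda_2,\bar\lambda_3)(q)=(\alpha(q),q,\beta'(q)).$$

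For each type $j$ and each $1\le k\le\lambda_j(Q)$, put a group of four two-sided jobs in $L_1$. Its left block is the first $q$ with $\lambda_j(q)\ge k$, and its right block is the first $q$ with $\bar\lambda_j(q)\ge k$. In every block, also put four fillers of each type in each pattern.

For $0\le q\le Q$, let $\theta^1_j(q)=\bar\theta^1_j(q)=0$, except that $\bar\theta^1_2(q)=-c(q)$. Let $\theta^2_j(q)=0$ if $q\in\{0,Q\}$, or if $j\ne2$ and $\lambda_j(q)$ is even. Otherwise let $\theta^2_j(q)=2$. Define $\bar\theta^2_j$ likewise from $\bar\lambda_j$. Set

$$T^1_j(q)=4q+2\lambda_j(q)-\theta^1_j(q),\qquad T^2_j(q)=4q-\theta^2_j(q).$$

The *slots* $3,2,1$ of $L_i$ in block $q$ are the indices $o_q+1$, $o_q+d$ and $o_q+(i+1)d-1$, respectively. Thus slot $h$ is $\equiv h-2$, and the two patterns have different slots $1$. At slot $h$ define the *nominal number of moves*

$$\nu_i=\sum_{j\ge h}\bigl(T^i_j(q)-T^i_j(q-1)\bigr).$$

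At all other indices that are not cheap for $L_i$, put $\nu_i=0$.

**The pads.** In a *standard* placement going left, a job makes $j$ moves in its left work zone, reaching level $5$, and then coasts. A two-sided job, however, passes its last $5-j$ steps without moving. By (P2), such a placement attains the target price, and so does a standard placement going right.

Suppose that all jobs are placed in the standard way, with half of the two-sided jobs of each type and scale going left. This determines the number of their moves at every cheap index, without reference to a solution of the system. Call these moves, and those of the pads, *prescribed*.

For every job starting in a left work zone, add a left pad with the same start to the other pattern. Then process the left steps from left to right. For a cheap index $u$ of $L_i$, let $\nu_i(u)$ be the number of prescribed moves at $u$. Add $\nu_i(u)$ left pads starting at $u$ to $L_i$, and as many starting at $u-1$ to the other pattern. The new pads do not move in this or any earlier step. Treat the right half symmetrically.

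If $W_u\subseteq(-\infty,0]$, then $D_i(u)$ simply counts the lightpaths of $L_i$ with $s<u$. By construction and symmetry,

$$D_1(u)+\nu_1(u)=D_2(u)+\nu_2(u)\quad\text{whenever }\{0,1\}\not\subseteq W_u.\tag{3}$$

There are $\mathcal O(SQ)$ jobs, and each of the $4dS$ steps at most triples the number of lightpaths. So we have built an edge instance in polynomial time, and $\ln N=\mathcal O(dS)$.

*Proof of Theorem 2:* Let $\pi_i(u)$ be $-1$ if $u$ is cheap for $L_i$, $3$ if it is cheap for the other pattern, and $1$ otherwise. Put $w_i(v)=\sum_{u:\,v\in W_u}\pi_i(u)$. Then $w_1(v)+w_2(v)=2d$ and $w_i(v)\ge d-2d/5\ge1$. Write $y=\max\{y_1,y_2\}$. By (1), every solution satisfies

$$\begin{aligned}2d\sum_v y(v)&=\sum_{i,v}w_i(v)\bigl(y(v)-y_i(v)\bigr)+\sum_{i,u}\pi_i(u)\bigl(D_i(u)+\mu_i(u)\bigr)\\&\ge\Phi+\bigl|\{v:y_1(v)\ne y_2(v)\}\bigr|+\sum_\ell\bigl(\Pi(\ell)-\Pi^*(\ell)\bigr),\end{aligned}\tag{4}$$

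where $\Phi=\sum_{i,u}\pi_i(u)D_i(u)+\sum_\ell(\Pi^*(\ell)-R(\ell))$ depends only on the instance. Equality holds if $y_1=y_2$ and no lightpath moves at a cheap index of the other pattern.

*Suppose first that the system has a 0/1 solution.* Put $x_1=-U$, $x_3=V$ and $x_2(q)=U_{\alpha'(q)}-V_{\beta(q)}$. In each scale, send $2+x_j(k)-x_j(k-1)$ jobs of group $k$ of type $j$ left, and the others right. Half of each type go left, since $x_j(\lambda_j(Q))=0$. Define

$$f_j(q)=x_j(\lambda_j(q)),\qquad \bar f_1(q)=U_{\alpha(q)},\quad \bar f_3(q)=-V_{\beta'(q)},\quad \bar f_2=-\bar f_1-\bar f_3.$$

Then $\sum_jf_j=\sum_j\bar f_j=0$. By (2), the following inequalities hold:

$$\begin{aligned}f_j(q)&\le\theta^1_j(q)+x_j(\lambda_j(q)),&\qquad f_j(q)&\le\theta^2_j(q),\\ \bar f_j(q)&\le\bar\theta^1_j(q)-x_j(\bar\lambda_j(q)),&\bar f_j(q)&\le\bar\theta^2_j(q).\end{aligned}\tag{5}$$

Their slacks are at most $3$, and vanish at $q=0$ and $q=Q$.

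A job of type $j$ is *served* in a block by making hops of length $d-1$ from the slots $j,\dots,1$ of its pattern. Serve each job in its own block on its chosen side, with one exception. For each inequality of (5), postpone as many fillers of the corresponding side, pattern and type from block $q$ to block $q+1$ as the slack indicates. Complete these to standard placements, and place the pads as prescribed.

Exactly $T^i_j(q)+f_j(q)$ jobs of $L_i$ of type $j$ are served in left blocks $1,\dots,q$. Hence, at slot $h$ of block $q$,

$$\mu_i-\nu_i=\sum_{j\ge h}\bigl(f_j(q)-f_j(q-1)\bigr).$$

This is independent of $i$, and is zero for $h=1$. Thus $\mu_1-\nu_1=\mu_2-\nu_2$ everywhere. By (1) and (3), $y_1$ and $y_2$ have equal sums on all windows on either side of the shared edge. Induction from the two ends of the path gives $y_1=y_2$. All target prices are attained, so $\mathrm{OPT}\le\Phi/(2d)$.

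*Suppose now that the system has no integer solution.* Fix a solution of the edge instance. Call a scale *clean* if

- $y_1=y_2$ on all windows of its two work zones,
- all its jobs attain their target prices, and
- no lightpath exceeding its target price moves in its work zones.

We show that no scale is clean. Assume otherwise, and consider the left work zone of a clean scale.

By (1) and (3), $\gamma=\mu_i-\nu_i$ is independent of $i$ in this zone. At an index $\equiv-1$, one of $\nu_1,\nu_2$ is zero, so $\gamma\ge0$ there. For $h\le3$, let $G_h(q)$ and $M^i_h(q)$ be the sums of $\gamma$ and of $\mu_i$ over the indices $\equiv h-2$ in blocks $1,\dots,q$. Put $G_4=M^i_4=0$ and $f_j=G_j-G_{j+1}$. Then

$$\sum_jf_j(q)=G_1(q)\ge0,\qquad M^i_j(q)-M^i_{j+1}(q)=T^i_j(q)+f_j(q).$$

By Lemma 3 and (M2), all moves in this zone are ordinary moves of jobs of this scale that go left. Consider a move counted by $M^i_j(q)$. If it is the first move of its job, then that job has type $j$ and starts in blocks $1,\dots,q$. Otherwise the preceding move is counted by $M^i_{j+1}(q)$. This follows from (M1) and (M2), since the zone begins at an index $\equiv-1$ and blocks end at indices $\equiv-2$. Consequently, $T^i_j(q)+f_j(q)$ is at most the number of jobs of $L_i$ of type $j$ that start in blocks $1,\dots,q$ and go left.

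Let $x_j(k)+2k$ be the number of jobs going left in the first $k$ groups of type $j$. The preceding bound and its mirror image are exactly (5). For odd $k$ put $U_k=-x_1(k)$ and $V_k=x_3(k)$, and for even $k$ put $U_k=V_k=0$. Use the bounds of $L_1$ at odd indices and those of $L_2$ at even indices. Omitting the argument $q$, we obtain

$$f_1\le-U_{\alpha'},\qquad f_3\le V_\beta,\qquad\bar f_1\le U_\alpha,\qquad\bar f_3\le-V_{\beta'}.$$

The bounds of $L_1$ also give $f_2+\bar f_2\le-c$. Since $\sum_j(f_j+\bar f_j)\ge0$, adding these five inequalities yields (2), a contradiction.

A vertex with $y_1(v)\ne y_2(v)$ spoils at most one scale. By Lemma 3, a lightpath exceeding its target by $\rho\ge1$ spoils at most $1+14\rho\le15\rho$ scales. All $S$ scales are spoiled, so (4) gives

$$\mathrm{OPT}\ge\frac{\Phi}{2d}+\frac{S}{30d}.$$

Since $\ln N=\mathcal O(dS)$, some $\varepsilon=\varepsilon(d)>0$ satisfies $\varepsilon\ln N<S/(30d)$. An algorithm with this additive error would decide 3-SAT. ■

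## IV. An Approximation Algorithm for Edge Instances

We now match Theorem 2. We first need a rounding lemma. It combines the standard balancing of two linear orders (see [6]) with the bit-by-bit rounding of [7].

**Lemma 4:** Suppose that a finite set has two linear orders, and that each element has a rational probability distribution on $q$ colors. In polynomial time we can color the elements so that, in every interval of either order, the number of elements of each color is within $2q$ of its expectation.

*Proof:* Choose the least $k$ with $2^k$ at least the size of the set. Round each distribution to one whose entries are multiples of $2^{-k}$, changing each interval sum by at most $1$.

For $l=k,\dots,1$, each element has an even number of entries that are odd multiples of $2^{-l}$. Pair up their colors. For each pair $\{c,c'\}$, consider the elements using it. In each order, match the first of them with the second, the third with the fourth, and so on. The union of the two matchings is bipartite. Shift mass $2^{-l}$ from $c$ to $c'$ in one class, and from $c'$ to $c$ in the other.

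All entries become nonnegative multiples of $2^{1-l}$, and each interval sum changes by at most $2(q-1)2^{-l}$. The total change is at most $2q$. ■

**Theorem 3:** For $d\ge2$ and every $p$, a solution of cost at most $\mathrm{OPT}+4d^6(13+4\ln N)$ can be found for any edge instance in polynomial time, even if $d$ and $p$ are part of the input.

*Proof:* We may assume that $d$ is at most the length of the path, and we extend the path when convenient. Put $K=4d^6$. We modify a fractional solution so that it keeps a fixed reserve at each vertex. The reserve then absorbs all rounding errors.

**The relaxation.** Let $J_w=[w-d+1,w]\cap[1,\infty)$. A lightpath $[s,e]$ *obeys the right label* $c\in\{1,\dots,d\}$ if it has a regenerator in $J_w$ whenever $c\le w<e$. Obeying a *left label* $\bar c$ is the mirror condition. The two labels are *consistent* if $c+\bar c=d+1$.

A feasible placement obeys consistent labels, with $c$ its first positive stop. Conversely, a placement obeying two labels has a regenerator in every internal window on either side of the shared edge. A window crossing that edge has some $w\ge1$ vertices on the right and $d-w$ on the left. If the labels are consistent, then $w\ge c$ or $d-w\ge\bar c$, so this window is served too. If they are not, one more regenerator at vertex $1$ serves all such windows.

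The linear program has a distribution $\xi_\ell$ on right labels for each $\ell$, and variables $x_{i,c}(v)\ge0$ and $y(v)$. It minimizes $\sum_vy(v)$ subject to

$$\sum_cx_{i,c}(v)=y(v),\qquad x_{i,c}(J_w)\ge\sum_{\ell=[s,e]\in L_i,\ e>w}\xi_\ell(c)\quad(w\ge c),$$

and to the mirror constraints for the left label $d+1-c$. Its value is at most OPT, since spare regenerators can be given any label. Fix an optimal solution. We describe the right side, the left being symmetric.

Let $n_i(w)$ count the lightpaths of $L_i$ with $e>w$, and let $\Lambda(w)=\max_in_i(w)$. Then $\Lambda(0)=N$, and $y(J_w)\ge\Lambda(w)$ for $w\ge d$. Let $T=\tau d$ be the least positive multiple of $d$ with $\Lambda(T)\le K$.

As in the first-edge algorithm of [1], place $\Lambda(kd)$ regenerators at $kd$ for every $k\ge\tau$. They serve all requirements $J_w$ with $w>T$, and cost at most $K+y((T,\infty))$. It remains to handle $w\le T$.

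**Creating the reserve.** For $1\le v\le T$, put $\epsilon(v)=K/\max\{K,\Lambda(v)\}$ and

$$x'_{i,c}(v)=(1-\epsilon(v))x_{i,c}(v)+K/d^2,\qquad y'(v)=(1-\epsilon(v))y(v)+K/d.$$

Summing over $J_d,\dots,J_{(\tau-1)d}$ and using $z\ge1+\ln z$, we get

$$\sum_{v=1}^T\epsilon(v)y(v)\ge K\sum_{k=1}^{\tau-1}\frac{\Lambda(kd)}{\Lambda((k-1)d)}\ge K(\tau-1-\ln N).$$

Therefore

$$y'([1,T])\le y([1,T])+K(1+\ln N).\tag{6}$$

We adjust the labels by a rule reminiscent of reservoir sampling [8]. Order $L_i$ by nonincreasing $e$. Let $\xi_1,\xi_2,\dots$ be the corresponding distributions, and put $\Xi_r=\xi_1+\dots+\xi_r$. Let $\xi'_r$ be uniform for $r\le K$, and otherwise let

$$\xi'_r=\Bigl(1-\frac Kr\Bigr)\xi_r+\frac Kr\cdot\frac{\Xi_{r-1}}{r-1}.$$

By induction, $\sum_{k\le r}\xi'_k(c)=(1-K/r)\Xi_r(c)+K/d$ for $r\ge K$. For $r\le K$, this sum is at most $K/d$.

From now on we fix $i$ and omit it. Put $n'_c(w)=\sum_{k\le n(w)}\xi'_k(c)$. Since $\Lambda(v)\ge n(w)$ for $v\in J_w$,

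$$x'_c(J_w)\ge\begin{cases}n'_c(w),&d\le w\le T,\\ n'_c(w)-K/d,&c\le w<d.\end{cases}\tag{7}$$

**Rounding the labels.** For each lightpath, draw a consistent pair of labels according to $\xi_\ell$. If its rank is $r$, resample the right label with probability $\min\{1,K/r\}$ so that it has distribution $\xi'_r$. Do the same on the left. This defines a distribution on $d^2$ pairs. The expected number of inconsistent pairs in the pattern is at most $2K(1+\ln N)$.

Apply Lemma 4 to these distributions, ordering lexicographically by $(e\bmod d,\ e)$ and by $(s\bmod d,\ s)$. At most $2K(1+\ln N)+2d^4$ lightpaths receive inconsistent labels. On every interval of the first order, the count of each right label has error at most $H=2d^3$. In particular, let $\hat n_c(w)$ count the lightpaths with right label $c$ and $e>w$. Then $|\hat n_c(w)-n'_c(w)|\le dH$.

**Rounding the regenerators.** Define $\hat y$ on $[1,T]$ by $\hat y([1,v])=\lfloor y'([1,v])\rfloor$. This vector is the same for all patterns, and we must split it among the labels.

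Let $\eta(w)$ be $1$ for $w\ge d$ and $0$ otherwise. Put

$$t_c(w)=x'_c(J_w)-\eta(w)n'_c(w),\qquad\hat t(w)=\hat y(J_w)-\eta(w)n(w).$$

Both are nonnegative, by (7) and $\hat y(J_w)\ge\lfloor y'(J_w)\rfloor$. For a function $F$, write $F^*(w)=F(w)+F(w-d)+\cdots$, summing over positive arguments. The sets $J_w,J_{w-d},\dots$ partition $[1,w]$, so

$$\sum_ct_c^*(w)-\hat t^*(w)=y'([1,w])-\hat y([1,w])\in[0,1).$$

We split $\hat t(w)$ into nonnegative integers $\hat t_c(w)$ greedily, as in the chairman assignment problem [9]. For $w=1,\dots,T$, give each of the $\hat t(w)$ units to a label whose current deficit $t_c^*(w)-\hat t_c^*(w)$ is largest. Before a unit is given, the deficits sum to at least $1$, so no deficit ever reaches $-1$. After all units of $w$ are given, they sum to less than $1$. Hence $|t_c^*(w)-\hat t_c^*(w)|\le d$.

Define integers $\hat x_c(1),\dots,\hat x_c(T)$ successively by

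$$\hat x_c(J_w)=\eta(w)\hat n_c(w)+\hat t_c(w).$$

Summing over $c$ shows that $\sum_c\hat x_c=\hat y$. With $P=\eta\cdot(\hat n_c-n'_c)$, we have

$$\hat x_c([1,v])-x'_c([1,v])=P^*(v)+\hat t_c^*(v)-t_c^*(v).$$

Now $P^*(v)-P^*(v-1)$ is the sum of $P(w)-P(w-1)$ over $1\le w\le v$ with $w\equiv v$. The single term with $w\le d$ has absolute value at most $dH$. Up to sign, the other terms add up to the error of label $c$ on the lightpaths with $e\equiv v$ and $d<e\le v$. These lightpaths form an interval of the first order. Consequently

$$|\hat x_c(v)-x'_c(v)|\le(d+1)H+2d\le K/d^2,$$

and the reserve ensures $\hat x_c(v)\ge0$.

By definition, $\hat x_c(J_w)\ge\hat n_c(w)$ for $d\le w\le T$. For $c\le w<d$, (7) shows that the shortfall is at most $K/d+K/d+dH\le3K/d$. Add $3K/d$ regenerators per label at vertex $1$. Then $\hat x_c(J_w)\ge\hat n_c(w)$ for all $c\le w\le T$.

**Assigning the regenerators.** For each label $c$, scan $w=T,T-1,\dots,c$. Give an unused regenerator of $\hat x_c$ in $J_w$ to each lightpath with label $c$ and $e>w$ that does not yet hold one there. At stage $w$, each lightpath holds at most one of these regenerators in $[1,w]$, and only lightpaths with $e>w$ hold any. Thus, whenever one is needed, fewer than $\hat n_c(w)$ regenerators in $J_w$ are in use, and one is available. Every lightpath now obeys its label. Duplicate regenerators of a lightpath at one vertex are discarded.

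**Cost.** By (6), each side exceeds its fractional cost by at most $K+K(1+\ln N)+3K$. Inconsistent labels are repaired with at most $2K(1+\ln N)+2d^4$ regenerators at vertex $1$. All these regenerators are shared by the patterns, so the total excess is at most $K(13+4\ln N)$. ■

**Remark 1:** Lightpaths of length at most $d$ can be deleted, after which $N\le\mathrm{OPT}$. Hence, if $\mathrm{OPT}\ge1$, the error is also $\mathcal O(d^6\log(2\,\mathrm{OPT}))$.

## V. Conclusions and Further Research

Unless P = NP, the exact algorithm of [1] for lightpaths sharing the first edge cannot be extended to an internal edge for any $d\ge3$ and $p\ge2$. For fixed $d\ge20$ and $p\ge2$, the unavoidable loss is $\Theta(\log N)$ regenerators.

For $3\le d\le19$, our bounds leave open whether a constant additive error is achievable. The best dependence on $d$ is also unknown, and we did not optimize it in either direction. Finally, both reductions use parallel lightpaths. It would be interesting to know whether the logarithmic gap persists without them.
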